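# Kernel-Free Thinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present kernel-free thinning, a deterministic rule for choosing $m$ of $n$ points in $\mathbb R^d$. It evaluates no kernel and takes $O_d(n\log n)$ time on inputs of polynomial spread. On a ball, its single output attains the minimax maximum mean discrepancy (MMD), up to a factor depending only on $d$, for every kernel with a radially nonincreasing spectral density and a length scale below the radius. For Gaussian, inverse multiquadric, and sufficiently smooth Matérn kernels, the error is $O(1/m)$ for bounded inputs, $O((\log m)^{d/2}/m)$ for sub-exponential inputs, and $O(m^{-1+d/(2d+2\rho)})$ for inputs with $\rho$ moments. Each rate is optimal and improves the corresponding kernel thinning guarantee. For samples from a log-concave target the error is $O((\log m)^{(d-1)/2}/m)$, the classical quasi-Monte Carlo rate. No equally weighted point set does better when the log density is also Lipschitz.

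**Keywords:** coresets, maximum mean discrepancy, minimax rates, error diffusion, log-concave distributions, thinning

## 1 Introduction

A Monte Carlo or Markov chain Monte Carlo run often produces far more points than a downstream simulation can afford to process. One would like to keep a few of them, with equal weights, and lose as little integration accuracy as possible. Keeping $m$ points at random costs an error of order $m^{-1/2}$. The kernel thinning (KT) algorithm of Dwivedi and Mackey (2024) lowers this to $m^{-1}$, multiplied by logarithmic factors and by the square root of the volume occupied by the input. We determine which of these factors are necessary and give one algorithm that removes the others.

### 1.1 The thinning problem

Let $\mathcal S_n=(x_i)_{i=1}^n$ be points of $\mathbb R^d$ with empirical distribution $\mathbb P_n$. For a bounded kernel $\mathbf k$ with reproducing kernel Hilbert space (RKHS) norm $\|\cdot\|_{\mathbf k}$, set
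$$\mathrm{MMD}_{\mathbf k}(\mathbb P,\mathbb Q)=\sup_{\|f\|_{\mathbf k}\le1}|\mathbb Pf-\mathbb Qf|.$$
We identify a point sequence with its empirical distribution. Given $1\le m\le n/2$, we seek a subsequence $\mathcal S_{\rm out}$ of length $m$, called a *coreset*, with small $\mathrm{MMD}_{\mathbf k}(\mathcal S_n,\mathcal S_{\rm out})$.

Dwivedi and Mackey (2024, Thm. 1) treat kernels that have a Lipschitz, decaying square-root kernel. With $O(n^2)$ kernel evaluations and any fixed success probability, KT achieves MMD
$$O\Big(\frac{\bar R^{d/2}}{m}\sqrt{\log n\,\log(2+\bar R)}\Big).\tag{1}$$
Here $\bar R$ bounds both the radius of the input and the effective radius of the square-root kernel.

### 1.2 Our contributions

1. **One coreset for many kernels.** Kernel-free thinning (Alg. 1) is deterministic and sees only the points. Thm. 1 bounds its MMD for a large class of kernels, at all bandwidths simultaneously. For smooth kernels it replaces (1) by
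$$O\Big(\frac1m\inf_{R\ge0}\sqrt{(1+R)^d+m\,\mathbb P_n(|x|>R)}\Big),$$
and by a smaller quantity when the input has no gaps.

2. **Exact minimax rates.** Thm. 2 determines the minimax error on a ball for every radially nonincreasing spectral density $\widehat\kappa$. The error is $O(1/m)$ if and only if $\widehat\kappa(\omega)=O(|\omega|^{-2d})$. No logarithm is lost even at this endpoint, where $\sqrt{\widehat\kappa}$ is not integrable.

3. **Sharp dependence on tails.** Cor. 1 gives matching upper and lower bounds in four tail regimes. Any positive moment suffices to beat $m^{-1/2}$, whereas (1) needs more than $2d$ moments.

4. **Surface area in place of volume.** For log-concave targets of effective radius $R$, Thm. 3 replaces $R^{d/2}$ by $R^{(d-1)/2}$. It also gives a matching lower bound for each such target with a Lipschitz log density.

Sec. 2 sets up the input and kernel conditions, Sec. 3 gives the algorithm, and Sec. 4 states the guarantees. Sec. 5 covers related work and limitations. All proofs are in the appendices.

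**Notation.** We write $|x|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $\|a\|$ for the total variation norm of a signed measure $a$. The cube $3Q$ is the closed cube concentric with $Q$ and three times as wide. Constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $d$ and on any subscripts.

## 2 Input Point and Kernel Requirements

### 2.1 Input point requirements

The input is arbitrary and may contain repeated points. Put $\mu=m\mathbb P_n$, so that one unit of $\mu$-mass corresponds to one output point. Let $M\ge1$ be the constant, depending only on $d$, fixed in (2) below.

**Definition 1 (Mass radius and exposure).** The *mass radius* is
$$h(x)=\inf\{r\ge0:\mu(B(x,r))\ge M\}.$$
For $\beta\in[0,1]$, the *exposure* at scale $\sigma>0$ is
$$\mathfrak E_\beta(\sigma)=\sigma^{-d}\int_{\{h\le2\sigma\}}\Big(\frac{h(x)}{\sigma}\Big)^{\beta}dx+\mu(h>\sigma).$$

Thus $h(x)$ is the distance from $x$ to its $\lceil Mn/m\rceil$-th nearest input. It is 1-Lipschitz, unless $m<M$, in which case $h\equiv\infty$. We have $\mu(B(x,r))<M$ exactly when $r<h(x)$.

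The first term of $\mathfrak E_\beta$ counts well-populated cells of width $\sigma$. When $\beta>0$, it discounts those that the input fills densely. The second term is the mass of sparse regions.

**Proposition 1 (Exposure bounds).** For all $\sigma>0$, $R\ge0$, and $\beta\in[0,1]$, the following hold.

(a) $1\lesssim\mathfrak E_1(\sigma)\lesssim\mathfrak E_\beta(\sigma)\lesssim\mathfrak E_0(\sigma)\lesssim\min\{m,\ (1+R/\sigma)^d+\mu(|x|>R)\}$.

(b) $\int\min(1,h/\sigma)^{d+\beta}\,d\mu\lesssim\mathfrak E_\beta(\sigma)$.

(c) If $\beta<1$, then $\int_0^\sigma(\tau/\sigma)^{d+\beta}\,\mathfrak E_1(\tau)\,\frac{d\tau}{\tau}\lesssim_\beta\mathfrak E_\beta(\sigma)$.

The proof is in App. A. Part (c) with $\beta=0$ will let us sum over scales without a logarithmic loss.

### 2.2 Kernel requirements

We consider kernels $\mathbf k(x,y)=\int e^{i\langle\omega,x-y\rangle}\widehat\kappa(\omega)\,d\omega$ with an integrable spectral density $\widehat\kappa\ge0$. In terms of characteristic functions,
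$$\mathrm{MMD}_{\mathbf k}^2(\mathbb P,\mathbb Q)=\int|\widehat{\mathbb P}-\widehat{\mathbb Q}|^2\,\widehat\kappa\,d\omega.$$

**Definition 2 (Envelope and order).** An *envelope* for $\mathbf k$ is a nonincreasing function $g$ on $(0,\infty)$ with $\widehat\kappa(\omega)\le g(|\omega|)$ and $\int g(|\omega|)\,d\omega<\infty$. The kernel has *order* $s$ if some envelope is $O(t^{-2s})$ as $t\to\infty$. It is *nondegenerate* if $\widehat\kappa(\omega)\ge ce^{-|\omega|^2/c}$ for some $c>0$.

Gaussian, inverse multiquadric, and sech kernels have every order. The Matérn kernel with $\widehat\kappa\propto(\gamma^2+|\omega|^2)^{-s}$, $s>d/2$, has order $s$. All of these are nondegenerate. A radially nonincreasing $\widehat\kappa$ that meets the square-root condition $\int\sqrt{\widehat\kappa}<\infty$ of Dwivedi and Mackey (2024, Prop. 3) has order $d$.

Our upper bounds also pass to any kernel, shift-invariant or not, whose RKHS embeds continuously in that of a covered kernel.

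## 3 Kernel-Free Thinning

The algorithm gives each input the weight $m/n$ and rounds these weights to $0$ or $1$, one dyadic cube at a time. Every step but the last preserves the weighted sums of all polynomials in $\Pi$, the space of polynomials of degree at most $d$. Let $D=\dim\Pi$.

**Cubes.** Take a half-open cube $Q_0$ containing the input, with side $\ell_0$ equal to twice the $\ell_\infty$ diameter of the input (or $1$ if that is zero). Let $\mathcal D_j$ be its dyadic subcubes of *level* $j$, which have side $\ell_j=2^{-j}\ell_0$. Fix a level $J$ at which no cube contains two distinct input locations.

The Hilbert curve (Butz, 1971) orders each $\mathcal D_j$ so that consecutive cubes share a face and the children of an earlier cube precede those of a later one. We write $Q^+$ for the successor of $Q$ within its level.

The next lemma moves a rounding error from a cube into its neighbor.

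**Lemma 1 (Moment transfer).** There are $K\in\mathbb N$ and $L\ge1$, depending only on $d$, with the following property. Let $F$ be a cube, and let $\pi_S$ be a probability measure on $S$ for each of the $2^{Kd}$ descendants $S$ lying $K$ levels below $F$. For every finite measure $e$ on $3F$ there are real numbers $c_S$ with
$$\sum_Sc_S\,\pi_Sq=e\,q\quad\text{for all }q\in\Pi,\qquad\sum_S|c_S|\le L\|e\|.$$

We now set
$$M=2LD(K+2).\tag{2}$$
A dyadic cube $Q$ is

- *heavy* if $\mu(Q)\ge M$;
- *full* if all of its descendants $K$ levels below are heavy;
- *terminal* if it is heavy and either has level $J$, or has level less than $J$ and no heavy child.

By the choice of $J$, full cubes have level at most $J-K$.

For each heavy $S$ of level at most $J$ we define a probability vector $\pi_S$ on the inputs in $S$. It is uniform if $S$ is terminal. Otherwise it is the unweighted average of $\pi_{S'}$ over the heavy children $S'$ of $S$.

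> **Algorithm 1: Kernel-free thinning**
>
> Set $z_i\leftarrow m/n$ for all $i$, and let $A\leftarrow\text{Visit}(Q_0)$.
> The sum $\sum_{i\in A}z_i$ is now an integer. Set that many of the weights indexed by $A$ to $1$ and the others to $0$.
> Return $\mathcal S_{\rm out}=(x_i:z_i=1)$.
>
> **Visit$(Q)$:**
>
> 1. *Collect.* If $Q$ has level $J$, let $A$ index the inputs in $Q$. Otherwise visit the nonempty children of $Q$ in Hilbert order, and let $A$ be the union of the sets they return.
> 2. *Pivot.* While $|A|>D$, take a nonzero vector $v$, supported on $D+1$ indices of $A$, with $\sum_iv_iq(x_i)=0$ for all $q\in\Pi$. Move $z$ along $v$ until one of these weights reaches $0$ or $1$. Remove from $A$ all indices of weight $0$ or $1$.
> 3. *Transfer.* If $Q^+$ exists and is full, apply Lem. 1 with $F=Q^+$ and $e=\sum_{i\in A}z_i\delta_{x_i}$. Set $z_i\leftarrow0$ for $i\in A$, add $\sum_Sc_S\pi_S$ to $z$, and set $A\leftarrow\emptyset$.
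> 4. Return $A$.

Pivoting leaves at most $D$ fractional weights in a cube. If the next cube is well filled, it absorbs them before its own weights are rounded. Fractional weights therefore reach a coarser level only next to a gap in the input, and we will charge their cost to the volume of that gap.

**Proposition 2 (Validity and complexity).** Alg. 1 keeps all weights in $[0,1]$ and selects exactly $m$ indices. It can be run in $O_d(n\log(2\Delta))$ arithmetic operations. Here the *spread* $\Delta$ is the ratio of the largest to the smallest nonzero distance between inputs, or $1$ if all inputs coincide.

Lem. 1 and Prop. 2 are proved in App. B.

## 4 MMD Guarantees

Throughout this section, $\mathcal S_{\rm out}$ is the output of Alg. 1.

### 4.1 Guarantees for every input

Our main result is proved in App. C. Let $\mathfrak E^*(\sigma)=\inf_{0<\tau\le\sigma}\mathfrak E_1(\tau)$.

**Theorem 1 (MMD guarantee for kernel-free thinning).** For every input and every $1\le m\le n/2$, the following hold simultaneously.

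(a) For each Gaussian kernel $\mathbf k_\sigma(x,y)=e^{-|x-y|^2/(2\sigma^2)}$,
$$\mathrm{MMD}^2_{\mathbf k_\sigma}(\mathcal S_n,\mathcal S_{\rm out})\lesssim\mathfrak E^*(\sigma)/m^2.$$

(b) For each kernel $\mathbf k$ with an envelope $g$,
$$\mathrm{MMD}^2_{\mathbf k}(\mathcal S_n,\mathcal S_{\rm out})\lesssim\frac1{m^2}\int g(|\omega|)\,\mathfrak E^*(1/|\omega|)\,d\omega.$$

(c) For each kernel $\mathbf k$ of order $d+\beta/2$, where $\beta\in[0,1)$,
$$\mathrm{MMD}^2_{\mathbf k}(\mathcal S_n,\mathcal S_{\rm out})\lesssim_{\mathbf k,\beta}\frac{\mathfrak E_\beta(1)}{m^2}\lesssim\inf_{R\ge0}\frac{(1+R)^d+m\,\mathbb P_n(|x|>R)}{m^2}.$$

Unlike (1), the last bound has no failure probability, no explicit dependence on $n$, and no growing kernel radius. It also allows some inputs to lie outside the ball.

### 4.2 Minimax optimality

The next two results are proved in App. D. Their lower bounds apply to every selection of $m$ input points, with repetitions allowed and with full knowledge of the kernel.

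**Theorem 2 (Minimax rate for every radial kernel).** Let $\widehat\kappa(\omega)=g(|\omega|)$ with $g$ nonincreasing, and let $\Lambda(t)=\int_{|\omega|>t}\widehat\kappa$. Suppose $R$ is large enough that $\Lambda(4\pi\sqrt d/R)\ge\Lambda(0)/2$, and define
$$\Gamma=\sup_{t>0}\ \min\{m,(Rt)^d\}\,\Lambda(t).$$
For every $n\ge2m$, the following hold.

(a) Each input in $B(0,R)$ satisfies $\mathrm{MMD}_{\mathbf k}(\mathcal S_n,\mathcal S_{\rm out})\lesssim\sqrt\Gamma/m$.

(b) For some input in $B(0,R)$, every selection of $m$ points has MMD $\gtrsim\sqrt\Gamma/m$.

The constants in both parts depend only on $d$.

For fixed $R$, the quantity $\Gamma$ is bounded in $m$ exactly when $g(t)=O(t^{-2d})$. For the Matérn kernel of order $s>d/2$, the minimax rate is $m^{-\min(1,s/d)}$, including at $s=d$.

**Corollary 1 (Sharp rates under tail conditions).** Let $\mathbf k$ have order $d$, and let $2\le m\le n/2$. For each input class below, $m\cdot\mathrm{MMD}_{\mathbf k}(\mathcal S_n,\mathcal S_{\rm out})$ is at most a constant times the last column. If $\mathbf k$ is nondegenerate and $m$ is large, each class contains an input on which no selection of $m$ points has a smaller order. Constants depend only on $d$, $\mathbf k$, and $\rho$.

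| Input class | KT guarantee for $m\cdot\mathrm{MMD}$ | Optimal order, attained by Alg. 1 |
|---|---|---|
| $\max_i\lvert x_i\rvert\le1$ | $\sqrt{\log m}$ | $1$ |
| $\mathbb P_ne^{\lvert x\rvert^2}\le2$ | $(\log m)^{(d+2)/4}\sqrt{\log\log m}$ | $(\log m)^{d/4}$ |
| $\mathbb P_ne^{\lvert x\rvert}\le2$ | $(\log m)^{(d+1)/2}\sqrt{\log\log m}$ | $(\log m)^{d/2}$ |
| $\mathbb P_n\lvert x\rvert^\rho\le1$, $\rho>0$ | $m^{d/\rho}\log m$ | $m^{d/(2d+2\rho)}$ |

The middle column is the most favorable row of Dwivedi and Mackey (2024, Cor. 1), with $n=m^2$.

### 4.3 Log-concave targets

The hard inputs behind Cor. 1 consist of isolated atoms. A log-concave sample has no large interior gaps, so its exposure comes essentially from an outer shell. App. E proves the following.

**Theorem 3 (Surface law).** Let $\mathbb P$ have density $p$.

(a) Suppose that $p$ is log-concave and that $\mathbf k$ has order greater than $d$. Suppose each $x_i\sim\mathbb P$ and $\mathrm{Var}(\mathbb P_nf)\le\lambda\,\mathbb Pf^2/n$ for all bounded measurable $f$. Put
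$$R_m=1+\operatorname{diam}\{p\ge\|p\|_\infty/m\}.$$
Then, for $2\le m\le n/2$,
$$\mathbb E\,\mathrm{MMD}^2_{\mathbf k}(\mathcal S_n,\mathcal S_{\rm out})\lesssim_{\mathbf k,\mathbb P,\lambda}\frac{R_m^{d-1}}{m^2}\lesssim_{\mathbb P}\frac{(\log m)^{d-1}}{m^2}.$$
If $n\ge m^2$, the same bound holds with $\mathbb P$ in place of $\mathcal S_n$.

(b) Suppose that $\log p$ is Lipschitz on $\mathbb R^d$ and that $\mathbf k$ is nondegenerate. For all large $m$, every sequence $\mathcal S$ of $m$ points in $\mathbb R^d$ satisfies
$$\mathrm{MMD}^2_{\mathbf k}(\mathbb P,\mathcal S)\gtrsim_{\mathbf k,\mathbb P}\frac{(\log m)^{d-1}}{m^2}.$$

The variance condition holds for independent samples and for stationary, reversible, geometrically ergodic Markov chains (Roberts and Rosenthal, 1997).

Both parts apply to Laplace and logistic targets and to logistic regression posteriors with Laplace priors. For each such target, the best possible error of $\sqrt n$ equally weighted points has order exactly $n^{-1/2}(\log n)^{(d-1)/2}$, and Alg. 1 attains it from $n$ samples. This is smaller than the KT guarantee by a factor $\log n\sqrt{\log\log n}$. It equals the optimal $L^2$ discrepancy rate for the uniform distribution on a cube (Roth, 1954; Chen and Skriganov, 2002).

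Dwivedi and Mackey (2024, Sec. 8.4) ask whether regularity of the target density permits tighter bounds. Thm. 3 shows that log-concavity does.

## 5 Discussion

A single coreset, built without a kernel, attains the minimax rates for radial kernels and adapts to the geometry of the input. We now place this result among earlier ones.

### 5.1 Related work on MMD coresets

Dwivedi and Mackey (2022) extend KT to kernels without square roots. Their MMD bounds retain logarithmic factors, and they lose an arbitrarily small power of $m$ for Matérn kernels with $s\le d$. Shetty et al. (2022) reduce the running time of KT to near-linear at comparable error. Li et al. (2024) and Carrell et al. (2025) give bounds based on the spectrum of the kernel matrix. In particular, the cubic-time GS-Thin algorithm of Carrell et al. has the optimal sub-Gaussian parameter $O(1/m)$. Its squared MMD is $O(r/m^2+\lambda_{r+1}/m)$ for any $r\ge1$, where $\lambda_{r+1}$ is the $(r+1)$-th eigenvalue of the kernel matrix.

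For the sup norm of kernel density estimates, Phillips and Tai (2020) give nearly optimal coresets. Karnin and Liberty (2019) and Tai (2022) obtain log-free rates for the Gaussian kernel, the former on bounded inputs.

Removing the logarithms from (1) for one fixed smooth kernel on a fixed ball is within reach of these tools. To our knowledge, the exposure bound, the formula of Thm. 2 with its endpoint, the sharp tail rates, and the surface law are new, as is their attainment by one deterministic coreset.

### 5.2 Related work on rounding and stratification

Kernel-free coresets have been built by matching or stratifying nearby points (Phillips, 2013; Zheng et al., 2013; Gerber et al., 2019). Those constructions balance only local mass, and their guarantees approach the Monte Carlo exponent as $d$ grows. Colasanto et al. (2026) use stratification to obtain sharp energy distance rates for Ahlfors regular targets.

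Several of our ingredients are classical.

- The pivot is Carathéodory's elimination, as used by Beck and Fiala (1981), in the cube method (Deville and Tillé, 2004), and locally in recombination (Litterer and Lyons, 2012).
- Passing rounding errors forward along a space-filling curve comes from halftoning (Witten and Neal, 1982). Higher-order error feedback underlies sigma-delta quantization (Daubechies and DeVore, 2003).
- Lem. 1 is a norming set argument (Wendland, 2004, Ch. 3).
- The function $h$ underlies the distance to a measure (Chazal et al., 2011), and charging cubes to nearby holes is a standard packing argument for porous sets.
- Lower bounds from separated atoms appear in Phillips (2013) and Phillips and Tai (2020).

Our contribution is a multiscale transfer rule that is stable on arbitrary point sets, together with its analysis.

### 5.3 Limitations and future directions

Our constants grow faster than exponentially in $d$, so the results concern fixed dimension. Alg. 1 is offline, and we report no experiments.

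Our kernel class also does not contain every kernel covered by (1). For example, low-degree tensor product B-splines in high dimension do not have order $d$. Nothing need be lost in such cases. The KT-SWAP stage of KT accepts any baseline coreset and never returns a worse one, so supplying $\mathcal S_{\rm out}$ gives the better of the two guarantees. Sharp kernel-free rates for tensor product kernels, and better dependence on $d$, are natural next steps.

## Appendix A. Proof of Prop. 1: Exposure bounds

**(a)** The middle inequalities hold because $h/\sigma\le2$ on the domain of integration.

For the lower bound, if $h>\sigma$ everywhere, then $\mathfrak E_1(\sigma)\ge m\ge1$. Otherwise $h$ is continuous and unbounded, so $h(x)=3\sigma/2$ for some $x$. Then $\sigma\le h\le2\sigma$ on $B(x,\sigma/2)$, which gives $\mathfrak E_1(\sigma)\gtrsim1$.

For the upper bound, note that $\mathbf 1\{h(x)\le2\sigma\}\le\mu(B(x,2\sigma))$. Integrating over $\mathbb R^d$ gives $\mathfrak E_0(\sigma)\lesssim m$. Integrating only over $|x|>R+2\sigma$ gives
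$$\operatorname{vol}\{h\le2\sigma\}\lesssim(R+\sigma)^d+\sigma^d\mu(|x|>R).$$
Cover $B(0,R)$ by $O_d((1+R/\sigma)^d)$ sets of diameter at most $\sigma$. Each one that meets $\{h>\sigma\}$ has mass less than $M$. Hence $\mu(h>\sigma)\lesssim(1+R/\sigma)^d+\mu(|x|>R)$.

**(b)** Suppose $0<h(y)\le\sigma$ and $|x-y|\le h(y)/3$. Then $\frac23h(y)\le h(x)\le\frac43h(y)$, and so $|x-y|\le h(x)/2$. Therefore
$$h(y)^{d+\beta}\lesssim\int_{\{0<h\le2\sigma\}}h(x)^\beta\,\mathbf 1\{|x-y|\le h(x)/2\}\,dx.$$
Integrate over such $y$ against $\mu$, and use $\mu(B(x,h(x)/2))<M$. Points with $h(y)=0$ contribute nothing to the left side of (b), and those with $h(y)>\sigma$ contribute $\mu(h>\sigma)$.

**(c)** By Tonelli's theorem, the left side is at most
$$\sigma^{-d-\beta}\int_{\{0<h\le2\sigma\}}h(x)\int_{h(x)/2}^\infty\tau^{\beta-2}\,d\tau\,dx+\int\min(1,h/\sigma)^{d+\beta}d\mu.$$
The inner integral equals $(h(x)/2)^{\beta-1}/(1-\beta)$. Part (b) bounds the last term. ∎

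## Appendix B. Proofs of Lem. 1 and Prop. 2: Validity and complexity

### B.1 Proof of Lem. 1

By scaling, take $F=[0,1)^d$, and put $\|q\|_F=\sup_F|q|$. Since $\Pi$ is finite-dimensional, there is $C\ge1$ such that $\sup_F|\nabla q|\le C\|q\|_F$ and $\sup_{3F}|q|\le C\|q\|_F$ for all $q\in\Pi$.

Choose $K\ge1$ with $C\sqrt d\,2^{-K}\le1/2$. Then $q$ varies by at most $\|q\|_F/2$ on each $S$, so $\|q\|_F\le2\max_S|\pi_Sq|$. Thus $(\pi_Sq)_S\mapsto e\,q$ is a well-defined linear functional, of norm at most $2C\|e\|$, on a subspace of $(\mathbb R^{2^{Kd}},\|\cdot\|_\infty)$. A Hahn–Banach extension supplies the $c_S$, with $L=2C$. ∎

### B.2 Stability of the transfers

**Lemma 2 (Bounded intake).** For every dyadic cube $T$,
$$\sum_{F\supseteq T,\ F\text{ full}}\ \max_S\pi_S(T)\le K+2,$$
where $S$ ranges over the descendants $K$ levels below $F$.

*Proof.* List the full cubes containing $T$ as $F_1\subsetneq F_2\subsetneq\cdots$. Each of the first $K$ terms is at most $1$. For $a>K$, only one descendant $S$ lying $K$ levels below $F_a$ meets $T$, and it contains $F_{a-K}$.

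One samples from $\pi_S$ by starting at $S$, moving to a uniformly random heavy child until a terminal cube is reached, and choosing an input there. No strict ancestor of $F_1$ is terminal. To end in $T$, the walk must therefore pass through $F_{a-K},\dots,F_2$ and choose the correct child at each. All $2^d$ children of a full cube are heavy, so $\pi_S(T)\le2^{-(a-K-1)}$. These bounds sum to at most $2$. ∎

### B.3 Proof of Prop. 2

We argue by induction on the steps of the algorithm. As long as the weights lie in $[0,1]$, each transfer has $\|e\|\le D$. Each full cube receives at most one transfer, from its predecessor. Lems. 1 and 2 then give, for every dyadic cube $T$,
$$\begin{gathered}\text{transfers into cubes }F\supseteq T\text{ change the weights in }T\\ \text{by at most }LD(K+2)=M/2\text{ in total absolute value.}\end{gathered}\tag{3}$$

Terminal cubes are disjoint, and each $\pi_S$ is a mixture of uniform distributions on terminal cubes inside $S$. So only inputs in terminal cubes receive weight. A terminal cube $T$ receives weight only from transfers into cubes containing $T$, and it shares that weight equally among at least $Mn/m$ inputs. By (3), each weight moves by at most $m/(2n)$.

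Transfers enter only cubes that have not yet been visited. Until an index is first collected, its weight therefore lies in
$$\Big[\frac m{2n},\frac{3m}{2n}\Big]\subset(0,1).\tag{4}$$
Afterwards it stays in $[0,1]$ by construction. This completes the induction.

Since $1\in\Pi$, the total weight remains $m$. When Visit$(Q_0)$ returns $A$, all weights outside $A$ are $0$ or $1$. The final rounding is thus well defined and selects $m$ indices.

We may take $J=O_d(\log(2\Delta))$. Building the ordered nonempty cubes, the vectors $\pi_S$, and their moments costs $O_d(n)$ per level, and so does applying the transfers. Each $(c_S)$ solves an $\ell_1$ minimization problem of size $O_d(1)$. There are at most $n$ pivots, each of cost $O_d(1)$. ∎

## Appendix C. Proof of Thm. 1: MMD guarantee for kernel-free thinning

For the final weights $z$, put
$$\nu=\sum_iz_i\delta_{x_i}-\mu,\qquad G(\sigma)=m^2\,\mathrm{MMD}^2_{\mathbf k_\sigma}(\mathcal S_n,\mathcal S_{\rm out}).$$
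Enlarging $J$ only moves the deepest pivots down a chain of cubes that contain the same inputs and have no full successor. It changes neither the vectors $\pi_S$ nor the output. In the analysis we may therefore take $J$ as large as needed.

Let $y_Q$ be the total weight of the indices returned by Visit$(Q)$, at the time of return, with $y_Q=0$ for empty $Q$. Put $Y_j=\sum_{Q\in\mathcal D_j}y_Q$. Steps 2 and 3 never increase the total weight indexed by $A$. Together with (4), this gives
$$y_Q\le\min\{D,2\mu(Q)\},\qquad y_Q=0\text{ if }Q^+\text{ is full},\qquad Y_0\le Y_1\le\dots\le Y_J.\tag{5}$$
We first bound the error by the $Y_j$, and then bound the $Y_j$ by the geometry of the input.

### C.1 A multiscale error bound

**Lemma 3 (Error from returned weight).** If $j_1\le J$ and $\ell_{j_1}\le\sigma$, then
$$G(\sigma)\lesssim\sum_{j=j_1}^J2^{-(d+1)(j-j_1)}\,Y_j.$$

*Proof.* Let $j_0$ be the smallest level with $\ell_{j_0}\le\sigma$. Since $Y_j$ is nondecreasing, the sum for $j_0$ is at most three times the sum for $j_1$. So we may assume $j_1=j_0$.

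With $\phi(x)=e^{-|x|^2/\sigma^2}$, we have $G(\sigma)\asymp\sigma^{-d}\|\nu*\phi\|_2^2$. Let $a_Q$ be the change in $\sum_iz_i\delta_{x_i}$ made by steps 2 and 3 of Visit$(Q)$, and put $a_j=\sum_{Q\in\mathcal D_j}a_Q$. At level $J$ there are no transfers, and pivots move weight only between coincident points. Hence $a_J=0$, and
$$\nu=b+\sum_{j=j_0}^{J-1}a_j,$$
where $b$ collects the changes made at levels less than $j_0$ and the final rounding.

*Fine levels.* Let $Q\in\mathcal D_j$ have center $x_Q$, with $j_0\le j<J$. The measure $a_Q$ is supported in $3Q$, annihilates $\Pi$, and satisfies
$$\|a_Q\|\le(3+L)\sum_{Q'\text{ child of }Q}y_{Q'}\lesssim1.$$
Taylor expansion of $\phi(x-\cdot)$ to degree $d$ about $x_Q$ gives
$$|a_Q*\phi(x)|\lesssim\|a_Q\|\,(\ell_j/\sigma)^{d+1}e^{-|x-x_Q|/\sigma}.$$
Also $\sum_{Q\in\mathcal D_j}e^{-|x-x_Q|/\sigma}\lesssim(\sigma/\ell_j)^d$. It follows that
$$\|a_j*\phi\|_1\lesssim\sigma^d(\ell_j/\sigma)^{d+1}Y_{j+1},\qquad\|a_j*\phi\|_\infty\lesssim\ell_j/\sigma.$$
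Multiplying these bounds gives
$$\sigma^{-d}\|a_j*\phi\|_2^2\lesssim2^{-(d+2)(j-j_0)}Y_{j+1}.\tag{6}$$

*Coarse levels.* Write $b=b'+b''$. Here $b'$ is the net later change in the weights returned by cubes of level $j_0$, and $b''$ is the weight added by transfers into cubes of level less than $j_0$.

The returned weights have total $Y_{j_0}$. This total is divided between their final values and the measures $e$ of later transfers. Thus $\|b'\|\le2Y_{j_0}$ and $\|b''\|\le LY_{j_0}$.

For each $T\in\mathcal D_{j_0}$, we have $|b'|(T)\le D$, and (3) gives $|b''|(T)\le M/2$. A ball of radius $\sigma$ meets $O_d(1)$ cubes of $\mathcal D_{j_0}$, because either $\ell_{j_0}>\sigma/2$ or $j_0=0$. Consequently $\|b*\phi\|_\infty\lesssim1$ and $\|b*\phi\|_1\lesssim\sigma^dY_{j_0}$, so
$$\sigma^{-d}\|b*\phi\|_2^2\lesssim Y_{j_0}.\tag{7}$$

By (6), (7), and the triangle inequality,
$$\sqrt{G(\sigma)}\lesssim\sum_{j=j_0}^J2^{-(d+2)(j-j_0)/2}\sqrt{Y_j}.$$
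The Cauchy–Schwarz inequality finishes the proof. ∎

### C.2 Charging returned weight to gaps

**Lemma 4 (Returned weight from gaps).** For every $j\le J$,
$$Y_j\lesssim1+\ell_j^{-d}\operatorname{vol}\{2^{-K-2}\ell_j\le h\le3\sqrt d\,\ell_j\}+\mu(h>\ell_j).$$

*Proof.* We use (5). The last cube of $\mathcal D_j$ contributes at most $D$. Cubes on which $h>\ell_j$ everywhere contribute at most $2\mu(h>\ell_j)$ in total.

Consider any other cube $Q$ with $y_Q>0$. It contains a point where $h\le\ell_j$, so $h\le3\sqrt d\,\ell_j$ on the adjacent cube $Q^+$. Moreover, $Q^+$ is not full, so it contains a cube $S$ of side $2^{-K}\ell_j$ with $\mu(S)<M$. On the open cube concentric with $S$ and half as wide, we have $h\ge2^{-K-2}\ell_j$.

Thus $Q^+$ contains volume $\gtrsim\ell_j^d$ of the set in the statement. Distinct cubes have disjoint successors, and $y_Q\le D$. ∎

### C.3 Proof of part (a)

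Fix $\tau\le\sigma$, and let $j_1$ be the smallest level with $3\sqrt d\,\ell_{j_1}\le\tau$. Take $J\ge j_1$. If $j_1=0$, then Lem. 3 and $Y_j\le D2^{jd}$ give $G(\sigma)\lesssim1\lesssim\mathfrak E_1(\tau)$.

Otherwise $\ell_{j_1}\asymp\tau$, and Lem. 3 gives $G(\sigma)\lesssim\sum_{j=j_1}^J(\ell_j/\tau)^{d+1}Y_j$. Pointwise,
$$\sum_{j\ge j_1}\ell_j\,\mathbf 1\{2^{-K-2}\ell_j\le h\le3\sqrt d\,\ell_j\}\lesssim h\,\mathbf 1\{h\le\tau\},$$
$$\sum_{j\ge j_1}(\ell_j/\tau)^{d+1}\mathbf 1\{h>\ell_j\}\lesssim\min(1,h/\tau)^{d+1}.$$
Lem. 4 and Prop. 1(a),(b) now yield
$$G(\sigma)\lesssim1+\tau^{-d-1}\int_{\{h\le\tau\}}h\,dx+\int\min(1,h/\tau)^{d+1}d\mu\lesssim\mathfrak E_1(\tau).$$
Take the infimum over $\tau\le\sigma$.

### C.4 Proof of parts (b) and (c)

Since $G(\sigma)=(2\pi)^{-d/2}\sigma^d\int e^{-\sigma^2|\omega|^2/2}|\widehat\nu|^2d\omega$, part (a) gives
$$\int_{|\omega|\le2t}|\widehat\nu|^2d\omega\lesssim t^d\,\mathfrak E^*(1/t).$$
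Monotonicity gives $g(|\omega|)\log2\le\int_{|\omega|/2}^\infty g(t)\,dt/t$. By Tonelli's theorem,
$$\int|\widehat\nu|^2\,\widehat\kappa\,d\omega\lesssim\int_0^\infty g(t)\int_{|\omega|\le2t}|\widehat\nu|^2d\omega\,\frac{dt}t\lesssim\int_0^\infty g(t)\,t^{d-1}\,\mathfrak E^*(1/t)\,dt.\tag{8}$$
This is (b) in polar coordinates.

For (c), the range $t\le1$ in (8) contributes $\lesssim_{\mathbf k}\mathfrak E_1(1)$. For $t>1$ we have $g(t)\lesssim_{\mathbf k,\beta}t^{-2d-\beta}$, so that range contributes at most a constant times $\int_0^1\tau^{d+\beta}\mathfrak E_1(\tau)\,d\tau/\tau$. Prop. 1(a),(c) gives both inequalities in (c). ∎

## Appendix D. Proofs of Thm. 2 and Cor. 1: Minimax optimality

**Lemma 5 (Lattice inputs).** Suppose $\widehat\kappa(\omega)\ge g(|\omega|)\ge0$ with $g$ nonincreasing, and let $\Lambda(t)=\int_{|\omega|>t}g(|\omega|)\,d\omega$. Take $N\le m\le n/2$ distinct nonzero sites of $\delta\mathbb Z^d$. Place $\lfloor n/(2m)\rfloor$ inputs at each site and the remaining inputs at $0$. Then every selection $\mathcal S$ of $m$ input points satisfies
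$$m^2\,\mathrm{MMD}^2_{\mathbf k}(\mathcal S_n,\mathcal S)\gtrsim N\Lambda(4\pi\sqrt d/\delta).$$

*Proof.* Each of the $N$ sites has $\mu$-mass in $(1/4,1/2]$. Writing $\nu=\sum_{x\in\mathcal S}\delta_x-\mu=\sum_yc_y\delta_y$, we therefore have $\sum_yc_y^2\ge N/16$.

Put $t=4\pi\sqrt d/\delta$. Tile frequency space with cubes of side $2\pi/\delta$, which have diameter $t/2$. By Parseval's identity, $|\widehat\nu|^2$ has average $\sum_yc_y^2$ on each tile. The infimum of $g(|\cdot|)$ over a tile is at least $g(|\omega|+t/2)$ for every $\omega$ in that tile. Hence
$$\int|\widehat\nu|^2\,\widehat\kappa\,d\omega\ge\frac N{16}\int g(|\omega|+t/2)\,d\omega\ge\frac N{16}\,2^{1-d}\Lambda(t).$$
The last step uses polar coordinates and $r-t/2\ge r/2$ for $r\ge t$. ∎

### D.1 Proof of Thm. 2

Let $t_0=4\pi\sqrt d/R$ and $t_1=m^{1/d}/R$. The assumption on $R$ gives $\Lambda(0)\le2\Lambda(t_0)\le2\Gamma$.

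**(a)** Split the last integral in (8) into three ranges and apply Prop. 1.

- For $t\le1/R$, we have $\mathfrak E_1(1/t)\lesssim1$. This range contributes $\lesssim\Lambda(0)\lesssim\Gamma$.
- For $t>t_1$, we have $\mathfrak E_1(1/t)\lesssim m$. This range contributes $\lesssim m\Lambda(t_1)\le\Gamma$.
- For $1/R<t\le t_1$, monotonicity gives $g(t)t^d\lesssim\Lambda(t/2)\lesssim\Gamma(Rt)^{-d}$. By Prop. 1(c) with $\beta=0$, this range contributes
$$\lesssim\Gamma\int_0^R(\tau/R)^d\,\mathfrak E_1(\tau)\,\frac{d\tau}\tau\lesssim\Gamma\,\mathfrak E_0(R)\lesssim\Gamma.$$

**(b)** For $t<t_0$, the expression defining $\Gamma$ is $\lesssim\Lambda(0)\lesssim\Lambda(t_0)$. So some $t\ge t_0$ satisfies $\min\{m,(Rt)^d\}\Lambda(t)\gtrsim\Gamma$. Put $\delta=4\pi\sqrt d/t\le R$. The ball $B(0,R)$ contains $\gtrsim(Rt)^d$ nonzero sites of $\delta\mathbb Z^d$. Apply Lem. 5 to all of them, or to $m$ of them if there are more. ∎

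### D.2 Proof of Cor. 1

For the upper bounds, apply Thm. 1(c) with $\beta=0$ and Markov's inequality. In the four rows, take $R=1$, $\sqrt{\log m}$, $\log m$, and $m^{1/(d+\rho)}$.

For the lower bounds, apply Lem. 5 with a Gaussian $g$, with $\delta=1$, and with the $N$ nonzero sites nearest the origin. These sites have norm $O_d(N^{1/d})$, and each has $\mathbb P_n$-mass at most $1/(2m)$. The input belongs to the first class when $N=1$. For small $c>0$, it belongs to the other three classes when $N$ is, respectively,
$$\lfloor c(\log m)^{d/2}\rfloor,\qquad\lfloor c(\log m)^d\rfloor,\qquad\lfloor c\,m^{d/(d+\rho)}\rfloor.\qquad∎$$

## Appendix E. Proof of Thm. 3: Surface law

Constants in this appendix may depend on $\mathbf k$, $\mathbb P$, and $\lambda$.

### E.1 Proof of part (a)

Choose $\beta\in(0,1)$ such that $\mathbf k$ has order $d+\beta/2$. By Thm. 1(c), it suffices to show that $\mathbb E\,\mathfrak E_\beta(1)\lesssim R_m^{d-1}$.

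Take $p$ upper semicontinuous and translate a mode to the origin. Then $V=\log(p(0)/p)$ is convex, takes values in $[0,\infty]$, and vanishes at $0$. Put $\theta=\log m$ and $\Omega_t=\{V\le t\}$. Convexity gives
$$(s/t)\,\Omega_t\subseteq\Omega_s\quad(0<s\le t),\qquad\Omega_\theta\subseteq B(0,R_m).\tag{9}$$
An integrable log-concave density has bounded superlevel sets. So (9) with $s=\log2$ also gives $R_m\lesssim\theta$.

*A pointwise bound.* If $h(y)>1$, then $h>1/2$ on $B(y,1/2)$. Hence $\mathfrak E_\beta(1)\lesssim\int f\,dx$, where
$$f(x)=h(x)^\beta\mathbf 1\{h(x)\le2\}+\mu(B(x,\tfrac12))\,\mathbf 1\{h(x)>\tfrac12\}.$$
By the definition of $h$,
$$f(x)\lesssim\mu(B(x,2))\qquad\text{and}\qquad f(x)\lesssim\min(1,h(x))^\beta.\tag{10}$$
Let $V^-(x)$ and $V^+(x)$ be the infimum and supremum of $V$ on $B(x,2)$. The first bound in (10) gives $\mathbb Ef(x)\lesssim e^{\theta-V^-(x)}$.

For any ball $B$, we have $\Pr(\mu(B)<M)\lesssim1/(m\mathbb P(B))$. This is trivial if $m\mathbb P(B)<2M$ and follows from Chebyshev's inequality otherwise. Suppose $u=e^{\theta-V^+(x)}\ge1$. For $r\le1$ we have $m\mathbb P(B(x,r))\gtrsim ur^d$, so the second bound in (10) gives
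$$\mathbb Ef(x)\lesssim r^\beta+\Pr(h(x)>r)\lesssim r^\beta+\frac1{ur^d}.$$
Take $r=u^{-1/(d+\beta)}$ and put $\gamma=\beta/(d+\beta)$. Since also $f\lesssim1$, in all cases
$$\mathbb Ef(x)\lesssim e^{-\gamma\,\eta(x)},\qquad\eta(x)=\max\{0,\ V^-(x)-\theta,\ \theta-V^+(x)\}.\tag{11}$$

*The volume of the shell.* Fix an integer $j\ge1$. If $\eta(x)<j$, then $B(x,2)$ meets $\Omega_{\theta+j}$ and is not contained in $\Omega_{\theta-j}$.

When $j\ge\theta$, (9) and $R_m\lesssim\theta$ put all such $x$ in a ball of radius $O(j)$.

When $j<\theta$, both sets lie in $B(0,2R_m)$. The point $x$ then lies in $\Omega_{\theta+j}\setminus\Omega_{\theta-j}$ or within distance $2$ of the boundary of one of the two sets. By (9),
$$\operatorname{vol}(\Omega_{\theta+j}\setminus\Omega_{\theta-j})\le\Big(1-\Big(\frac{\theta-j}{\theta+j}\Big)^d\Big)\operatorname{vol}(\Omega_{\theta+j})\lesssim\frac j\theta R_m^d\lesssim jR_m^{d-1}.$$
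The two boundary neighborhoods have volume $\lesssim R_m^{d-1}$. This follows from the coarea formula, because inner and outer parallel sets of a convex set are convex and surface area is monotone under inclusion of convex sets.

In both cases $\operatorname{vol}\{\eta<j\}\lesssim j^dR_m^{d-1}$. By (11),
$$\mathbb E\,\mathfrak E_\beta(1)\lesssim\sum_{j\ge1}e^{-\gamma(j-1)}j^dR_m^{d-1}\lesssim R_m^{d-1}.$$

Finally, applying the variance condition to $\cos\langle\omega,\cdot\rangle$ and $\sin\langle\omega,\cdot\rangle$ gives $\mathbb E\,\mathrm{MMD}^2_{\mathbf k}(\mathbb P,\mathbb P_n)\le\lambda\,\mathbf k(0,0)/n$. The claim for $n\ge m^2$ follows from the triangle inequality. ∎

### E.2 Proof of part (b)

Let $\alpha>0$ be a Lipschitz constant of $\log p$, let $u=mp$, and write $\mathcal S=(y_i)_{i=1}^m$. By nondegeneracy and Plancherel's theorem, there is a Gaussian $\phi(x)=e^{-|x|^2/\sigma^2}$, depending only on $\mathbf k$, such that
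$$m^2\,\mathrm{MMD}^2_{\mathbf k}(\mathbb P,\mathcal S)\gtrsim\|U\|_2^2,\qquad U=W-u*\phi,\qquad W=\sum_i\phi(\cdot-y_i).$$

Let $\psi(x)=e^{-(\alpha+1)|x|}$ and $\widetilde U=|U|*\psi$. The Lipschitz condition gives $u*\phi\asymp u\asymp u*\psi$. We also have $\phi\lesssim\psi^2$ and $\psi\lesssim\phi*\psi$. Therefore, pointwise,
$$W\lesssim\Big(\sum_i\psi(\cdot-y_i)\Big)^2\lesssim(W*\psi)^2\lesssim(u+\widetilde U)^2.$$
Since $u\lesssim u*\phi\le|U|+W$, there is a constant $C$ with
$$u\le C|U|+C(u+\widetilde U)^2.$$
Put $\varepsilon=1/(8C)$. Wherever $u\le\varepsilon$, either $\widetilde U\ge u$ or $u\le C|U|+u/2$. In both cases $u\lesssim|U|+\widetilde U$. Young's inequality gives $\|\widetilde U\|_2\lesssim\|U\|_2$, so
$$m^2\,\mathrm{MMD}^2_{\mathbf k}(\mathbb P,\mathcal S)\gtrsim\int_{\{u\le\varepsilon\}}u^2\,dx.\tag{12}$$

Because $p(x)\lesssim\mathbb P(B(x,1))$, the density tends to $0$ at infinity. For large $m$, every ray from the origin therefore has a first point where $u=\varepsilon e^{-\alpha}$. That point has norm at least $\alpha^{-1}\log(mp(0)/\varepsilon)\gtrsim\log m$. On the next unit segment of the ray, $\varepsilon e^{-2\alpha}\le u\le\varepsilon$. In polar coordinates, the right side of (12) is thus $\gtrsim(\log m)^{d-1}$. ∎
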